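# EXCEPTIONAL DIRECTIONS IN THE IMPLICIT FUNCTION THEOREM FOR QUASIDIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## PREFACE

The directional implicit function theorem of Demidova and Demyanov requires a determinant condition with respect to the unknowns. We show that, for continuous systems with a uniform remainder, this condition is needed only in exceptional directions. In all other directions it is enough that the linearized system be regular in the parameters and unknowns jointly, which is automatic in the inverse function problem.

For square systems the exceptional directions form a countably rectifiable set of codimension one. They still have measure zero if there are one or two extra unknowns, but need not if there are three.

## 1. INTRODUCTION

This paper asks in how many directions the linearization of a quasidifferentiable system can predict an implicit function that does not exist.

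Following [2], a function $f_i$ on a Euclidean space is *quasidifferentiable* at $z_0$ if its directional derivative there exists and has the form

$$F_i(p)=\max_{v\in\underline\partial f_i(z_0)}(v,p)+\min_{w\in\overline\partial f_i(z_0)}(w,p)$$

with convex compact sets $\underline\partial f_i(z_0)$, $\overline\partial f_i(z_0)$. Take $n$ such functions of $z=[x,y]$, where $x\in E_m$, $y\in E_{n+l}$, $l\ge0$, and let $f=(f_1,\dots,f_n)$ vanish at $z_0=[x_0,y_0]$. A *directional implicit function* in the direction $g$, with derivative $q_0$, is a function $y(\alpha)$ defined for small $\alpha\ge 0$ such that

$$f(x_0+\alpha g,\,y(\alpha))=0,\qquad y(0)=y_0,\qquad y'_+(0)=q_0. \tag{1}$$

The candidates for $q_0$ are the solutions of the *quasilinear system*

$$F(g,q)=0. \tag{2}$$

Demidova and Demyanov [1] obtained (1) for $l=0$, assuming a uniform remainder and positive determinants for a convex family of generalized derivatives of $F$ in $q$. Convexificators were later applied to the problem in [3]. Implicit functions under rank conditions on Clarke's Jacobian [4] are constructed in [5,6]. Dolgopolik gave quasidifferential conditions for metric regularity [7], and a constraint qualification under which certain convex cones of solutions of (2) are tangent to the solution set [8]. It is also standard that an isolated solution of nonzero index survives perturbation (see, e.g., [9]).

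To obtain (1) by these methods one must verify some nondegeneracy in the unknowns. We assume only that $F$ is regular at $[g,q_0]$ in all its variables together, that $f$ is continuous, and that the remainder is uniform. Theorem 1 then gives (1) for every $g$ outside a cone $\mathcal E$ determined by $F$, where

$$\mathcal E\subset(\text{countably many Lipschitz hypersurfaces})\cup(\text{an }\mathcal H^{\,m-1+l/2}\text{-null set}). \tag{3}$$

Here $\mathcal H^\sigma$ is Hausdorff measure, and a Lipschitz hypersurface is the graph of a Lipschitz function of $m-1$ of the coordinates. Theorem 1 also covers every case of the main theorem of [1] with $f$ continuous. For inverse functions no regularity assumption is needed (Theorem 2). For $m=n\ge3$ we show that the exponent in (3) is best possible when $l\le2$, and that $\mathcal E$ can have positive measure when $l\ge 3$. We also show that (3) fails for Lipschitz maps that are merely directionally differentiable.

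The closest earlier results are theorems of Sard type: those of Federer [10, 3.4.3] and Bates [11] for smooth maps, and those of Pavlica and Zajíček [12] and Zhang [13] for differences of convex maps. Such theorems bound the critical values, and this cannot give (3). For square systems, the directions having a degenerate solution of (2) can have dimension arbitrarily close to $m-\frac12$ (Theorem 3), whereas (3) gives $m-1$. To our knowledge the bound (3) is new.

## 2. THE QUASILINEAR SYSTEM

Write $p=[g,q]$ and $\pi p=g$, and call the solutions of (2) *roots*. Barred letters denote coordinates of a root $\bar p$, and $S_\rho(\cdot)$ is a closed ball. We have $F_i=P_i-Q_i$, where $P_i$ and $Q_i$ are the support functions of $\underline\partial f_i(z_0)$ and $-\overline\partial f_i(z_0)$. The sets on which the maximum and minimum defining $F_i(p)$ are attained are

$$\underline R_i(p)=\partial P_i(p),\qquad \overline R_i(p)=-\partial Q_i(p).$$

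Let $JG(p)$ be Clarke's generalized Jacobian of a Lipschitz map $G$. We use two facts from [4, §§2.3, 2.6]. First, the $i$-th row of any $A\in JF(p)$ lies in $\underline R_i(p)+\overline R_i(p)$. Second, for every $\eta>0$ there is a ball about $p$ in which any two points satisfy

$$G(p')-G(p'')=A(p'-p'')\quad\text{for some }A\text{ with }\operatorname{dist}(A,JG(p))\le\eta. \tag{4}$$

By the first fact, the determinant condition of [1] implies

**(N)** the $q$-block of every $A\in JF(\bar p)$ has rank $n$.

We call a root $\bar p$ *regular* if it satisfies at least one of the following conditions:

**(R1)** every $A\in JF(\bar p)$ has rank $n$;

**(R2)** $l=0$ and $F$ is metrically regular at $\bar p$, i.e., for some $C$ we have $\operatorname{dist}(p,F^{-1}(b))\le C\|F(p)-b\|$ for all $p$ near $\bar p$ and $b$ near $F(\bar p)$.

Condition (N) implies (R1), but (R1) allows the $q$-block to vanish altogether.

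Adapting the notion of a stable value [14], we call $\bar p$ *stable* if for every $\rho>0$ there is $\beta>0$ such that

$$F(\bar g,q)+e(q)=0 \tag{5}$$

is solvable in $S_\rho(\bar q)$ for every continuous $e:S_\rho(\bar q)\to E_n$ with $\|e\|\le\beta$. Put

$$\mathcal E=\{\pi p\mid p\text{ is a regular root that is not stable}\}.$$

Since $F$ is positively homogeneous, $\mathcal E$ is a cone. To estimate it we classify the roots by

$$K(p)=\Big(\bigcup_{i=1}^n\big(\underline R_i(p)+\overline R_i(p)\big)\Big)^{\perp},\qquad j(p)=\dim K(p),\qquad r(p)=\dim\pi K(p).$$

Every $A\in JF(p)$ vanishes on $K(p)$. Roots with $r\ge m-1$ will be treated mainly by topological arguments, and those with $r\le m-2$ by a measure estimate.

The first lemma is a version of the continuous selection theorems of [5,6].

**Lemma 1.** *Let $G$ be Lipschitz and let all matrices in $JG(\bar p)$ be surjective. Then there are a constant $C$ and a continuous map $\Lambda(p,b)$, defined near $[\bar p,G(\bar p)]$, such that*

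$$G(\Lambda(p,b))=b,\qquad\|\Lambda(p,b)-p\|\le C\|G(p)-b\|.$$

**Proof.** Let $\mathcal A$ be the closed $\eta$-neighbourhood of $JG(\bar p)$. For small $\eta$ there are $c,L>0$ with $c\|a\|\le\|A^Ta\|\le L\|a\|$ for all $A\in\mathcal A$ and all $a$. Let $\xi(a)$ be the point of least norm in the convex compact set $\{A^Ta\mid A\in\mathcal A\}$. Then $\xi$ is continuous, and $(a,A\xi(a))\ge\|\xi(a)\|^2\ge c^2\|a\|^2$. With $\lambda=c^2/L^4$ we get

$$\|a-\lambda A\xi(a)\|\le\theta\|a\|\quad\forall A\in\mathcal A,\qquad\theta=(1-c^4/L^4)^{1/2}<1.$$

Set $p_0=p$ and $p_{k+1}=p_k-\lambda\xi(G(p_k)-b)$. While the iterates stay in the ball where (4) holds, $\|G(p_k)-b\|\le\theta^k\|G(p)-b\|$. The steps then have total length at most $\lambda L(1-\theta)^{-1}\|G(p)-b\|$. For $[p,b]$ near $[\bar p,G(\bar p)]$ the iterates therefore stay in the ball and converge uniformly. Their limit is $\Lambda$. Q.E.D.

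**Lemma 2.** *(a) A root satisfying (N) is stable. So is a root satisfying (R1) with $r=m$.*

*(b) The unstable roots satisfying (R1) with $r=m-1$ are mapped by $\pi$ into countably many Lipschitz hypersurfaces.*

**Proof.** (a) If $r(\bar p)=m$, every vector differs from one of the form $[0,q]$ by an element of $K(\bar p)$, so (R1) implies (N). Under (N), Lemma 1 applies to $G(p)=[g,F(p)]$. It gives a continuous $q(b)$ with $q(0)=\bar q$ and $F(\bar g,q(b))=b$. For small $\beta$, the map $b\mapsto-e(q(b))$ has a fixed point $b\in S_\beta(0)$ by Brouwer's theorem, and $q(b)$ solves (5).

(b) Let $\bar p$ be such a root. Write $g=[s,\gamma]$, choosing the coordinate $\gamma$ so that $p\mapsto s$ maps $K(\bar p)$ onto $E_{m-1}$. Each $A\in JF(\bar p)$ is surjective and vanishes on $K(\bar p)$, so Lemma 1 applies to $G(p)=[s,F(p)]$.

We claim that $\gamma$ has a local extremum at $\bar p$ on the set $\{s=\bar s,\ F=0\}$. If not, this set contains points $p^-,p^+$ arbitrarily near $\bar p$ with $\gamma(p^-)<\bar\gamma<\gamma(p^+)$. Let $p(t)$, $-1\le t\le1$, be the segment from $p^-$ to $p^+$, and put

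$$\Theta(t,b)=\Lambda(p(t),[\bar s,b]),\qquad b\in[-\beta,\beta]^n.$$

Given $\rho$, take $p^\pm$ so near $\bar p$ and $\beta$ so small that $\Theta$ is defined and has values in $S_\rho(\bar p)$. Since $\Theta(\pm1,0)=p^\pm$, after decreasing $\beta$ we have $\pm(\gamma(\Theta(\pm1,b))-\bar\gamma)>0$ for all $b$ in the cube. If $\|e\|\le\beta$, the map

$$[t,b]\mapsto\big[\gamma(\Theta(t,b))-\bar\gamma,\ \ b+e(q(\Theta(t,b)))\big]$$

satisfies the sign conditions of the Poincaré–Miranda theorem, and so has a zero. At this zero $\pi\Theta=\bar g$ and $q(\Theta)$ solves (5). Thus $\bar p$ would be stable, which proves the claim.

Suppose the extremum is a minimum; maxima are treated symmetrically. For a root $p$ near $\bar p$, the point $\Lambda(p,[\bar s,0])$ lies in $\{s=\bar s,\ F=0\}$ within $C\|s-\bar s\|$ of $p$. Hence, for some integer $\nu$,

$$\gamma-\bar\gamma\ge-\nu\|s-\bar s\|\quad\text{for all roots }p\in S_{1/\nu}(\bar p). \tag{6}$$

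Fix $\nu$ and the coordinate $\gamma$, and divide the roots $\bar p$ satisfying (6) into countably many sets of diameter at most $1/\nu$. For two points of one set, (6) holds in both orders, so $|\gamma-\bar\gamma|\le\nu\|s-\bar s\|$. The projection of each set therefore lies in a Lipschitz hypersurface. Q.E.D.

For condition (R2) we need two known results about maps from an open subset of $E_n$ into $E_n$.

* A locally Lipschitz, directionally differentiable map that is metrically regular at every point has discrete fibres (Fusek [15]).
* A continuous open map with discrete fibres has nonzero local degree at every point (the Chernavskii–Väisälä theorem [16]).

**Lemma 3.** *A root satisfying (R2) has $j\le m$, and is stable if $r=m$. The unstable roots satisfying (R2) with $j=m$, $r=m-1$ are mapped by $\pi$ into countably many Lipschitz hypersurfaces.*

**Proof.** Let $\bar p$ satisfy (R2), and let $W$ be a complement of $K=K(\bar p)$. Given $p$ near $\bar p$ and $b$ near $0$, choose $p'\in F^{-1}(b)$ with $\|p'-p\|\le C\|F(p)-b\|$. Let $p''$ be the point of $(p+W)\cap(p'+K)$. Both $\|p''-p\|$ and $\|p''-p'\|$ are at most $C_1\|F(p)-b\|$, with $C_1$ independent of $p$ and $b$. Since $JF(\bar p)$ vanishes on $K$, (4) with $\eta=1/(2C_1)$ gives $\|F(p'')-b\|\le\frac12\|F(p)-b\|$. Iterating, we obtain

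$$\operatorname{dist}\big(p,\ F^{-1}(b)\cap(p+W)\big)\le2C_1\|F(p)-b\| \tag{7}$$

for $[p,b]$ near $[\bar p,0]$. In particular, the Lipschitz image $F(\bar p+W)$ has interior points. Hence $\dim W\ge n$, i.e., $j\le m$.

Now let $j=m$. Choose $m$ of the coordinates of $p$ that form a coordinate system on $K$. Denote them by $u$ and the others by $\zeta\in E_n$, and take $W=\{u=0\}$. By (7), $F(\bar u,\cdot)$ is metrically regular at every point near $\bar\zeta$, and so is open there. By the two results quoted, for every small closed ball $B'$ centred at $\bar\zeta$,

$$\bar\zeta\text{ is the only zero of }F(\bar u,\cdot)\text{ in }B',\qquad\deg(F(\bar u,\cdot),B',0)\ne0. \tag{8}$$

If $r=m$, then $j=m$ and we may take $u=g$. Stability follows from (8).

If $r=m-1$, we may take $g=[s,\gamma]$ and $u=[s,t]$, where $t$ is a coordinate of $q$ and $\gamma$ is a coordinate of $\zeta$. Choose a closed ball $B$, with rational centre and radius, that has $\bar\zeta$ in its interior and contains no other zero of $F(\bar u,\cdot)$. Put

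$$Z(u)=\{\zeta\in B\mid F(u,\zeta)=0\},\qquad\gamma^+(u)=\max_{Z(u)}\gamma,\qquad\gamma^-(u)=\min_{Z(u)}\gamma.$$

By compactness, $Z(u)$ shrinks to $\bar\zeta$ as $u\to\bar u$. By (7), near $\bar u$ it is nonempty and Lipschitz in the Hausdorff metric. Thus $\gamma^\pm$ are Lipschitz on a closed box $\Pi\times I$ with rational vertices and with $[\bar s,\bar t]$ in its interior.

Suppose $\gamma^+(\bar s,\cdot)$ has a local minimum at $\bar t$. After shrinking $I$, the point $\bar g$ lies on the graph of the Lipschitz function $s\mapsto\min_{t\in I}\gamma^+(s,t)$, $s\in\Pi$. This function is determined by $B$, $\Pi$, $I$ and the choice of coordinates, so there are only countably many such graphs. The same reasoning applies if $\gamma^-(\bar s,\cdot)$ has a local maximum at $\bar t$.

In the remaining case there are $t_-,t_+$ arbitrarily near $\bar t$ with

$$\gamma^+(\bar s,t_-)<\bar\gamma<\gamma^-(\bar s,t_+).$$

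We show that $\bar p$ is then stable. Given $\rho$, choose $B'\subset B$ as in (8) and an interval $I'$ about $\bar t$ such that $\{\bar s\}\times I'\times B'\subset S_\rho(\bar p)$ and $Z(\bar s,t)\subset\operatorname{int}B'$ for $t\in I'$. Take $t_\pm\in I'$, let $T$ be the interval between them, and define on $T\times B'$

$$\Gamma(t,\zeta)=[\gamma-\bar\gamma,\ F(\bar s,t,\zeta)].$$

On the boundary of $T\times B'$ the second block vanishes only where $t=t_\pm$, and at those zeros the first component has the sign $\pm$. We may therefore deform the first component linearly into the affine function of $t$ that equals $\pm1$ at $t_\pm$. We may then move the argument $t$ of $F$ to $\bar t$. Neither homotopy has a boundary zero, so $\deg\Gamma\ne0$ by (8). Consequently $\Gamma+[0,e(q)]$ has a zero whenever $e$ is small, and this zero solves (5). Q.E.D.

We turn to the measure estimate. The next lemma adapts the density argument for Sard's theorem (cf. [10,11]) to maps that are smooth in only some of their variables.

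**Lemma 4.** *Let $\psi(s,u)$ be a Lipschitz map from $E_r\times E_d$, $r\ge0$, $d\ge1$, into a Euclidean space. Suppose that $\psi_u$ exists everywhere and is Lipschitz in $u$, uniformly in $s$. Then the set $\{[s,\psi(s,u)]\mid\psi_u(s,u)=0\}$ is $\mathcal H^{\sigma}$-null for $\sigma=r+d/2$.*

**Proof.** Comparing $\psi_u$ with difference quotients of step $\|s-s'\|^{1/2}$ gives

$$\|\psi_u(s,u)-\psi_u(s',u')\|\le C(\|s-s'\|^{1/2}+\|u-u'\|). \tag{9}$$

So the zero set of $\psi_u$ is closed, and it suffices to treat a compact part $X$ of it.

Tile $E_r\times E_d$ by closed *$\delta$-cells*: products of a cube of side $\delta^2$ in $s$ and a cube of side $\delta$ in $u$. Each has volume $\delta^{2\sigma}$. Keep only the cells meeting $X$. Their union $U_\delta$ satisfies $\operatorname{vol}(U_\delta\setminus X)\to0$ as $\delta\to0$.

Fix an integer $N$, and call a cell *full* if all its $N^{2\sigma}$ constituent $(\delta/N)$-cells meet $X$. The cells that are not full have total volume at most $N^{2\sigma}\operatorname{vol}(U_\delta\setminus X)$. On each of them $\|\psi_u\|\le C\delta$ by (9), so its image under $[s,u]\mapsto[s,\psi]$ has diameter at most $C\delta^2$. The sum of the $\sigma$-th powers of these diameters tends to $0$ with $\delta$.

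On a full cell $\|\psi_u\|\le C\delta/N$. Cutting its $s$-cube into $N^r$ equal cubes gives $N^r$ pieces whose images have diameter at most $C\delta^2/N$. The cell thus contributes at most $CN^{r-\sigma}\delta^{2\sigma}$ to the sum. All constants $C$ here are independent of $\delta$ and $N$. Letting $\delta\to0$, we find that the image of $X$ has $\mathcal H^\sigma$-measure at most $CN^{-d/2}\operatorname{vol}X$. Now let $N\to\infty$. Q.E.D.

To apply Lemma 4 to $F$, we express coordinates of a root as differences of convex functions by the device of Zajíček [17] (see also [18]). We then smooth these functions in a way that preserves the relevant critical values.

**Lemma 5.** *Let $r<m$, and let $Z_{jr}$ be the set of roots with $j(p)=j$, $r(p)=r$. If $j>r$, then $\pi Z_{jr}$ is $\mathcal H^{(j+r)/2}$-null. If $j=r$, it is covered by countably many graphs of Lipschitz maps of $r$ of the coordinates.*

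**Proof.** The function $h=\sum_i\max\{P_i,Q_i\}$ is convex and Lipschitz. At $\bar p\in Z_{jr}$ we have $P_i=Q_i$ for all $i$, so

$$\partial h(\bar p)=\sum_i\operatorname{co}\big(\underline R_i(\bar p)\cup(-\overline R_i(\bar p))\big).$$

The affine hull of this set is a translate of the span of all the sets $\underline R_i(\bar p)+\overline R_i(\bar p)$. That span is $K^\perp$, where $K=K(\bar p)$.

Choose $r$ coordinates of $g$, denoted by $s$, that are independent on $K$. On $K$ the other coordinates $\gamma_1,\dots,\gamma_{m-r}$ of $g$ are linear functions of $s$. Complete $s$ to a coordinate system on $K$ by $d=j-r$ coordinates of $q$, denoted by $t$. Write $p=[s,t,\zeta]$, where $\zeta$ begins with $\gamma_1,\dots,\gamma_{m-r}$.

The projection of $K^\perp$ to the $\zeta$-space is injective, because $s,t$ are independent on $K$. By dimension it is bijective. Moreover, for $\nu\in1:m-r$, the linear relation between $\gamma_\nu$ and $s$ shows that $K^\perp$ contains a vector $[\lambda^\nu,0,\mathbf 1_\nu]$, where $\mathbf 1_\nu$ is the $\nu$-th unit vector.

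We can therefore choose $[a^0,\tau,c^0]$ in the relative interior of $\partial h(\bar p)$ with $c^0$ rational. For small rational $\varepsilon>0$, put $a^\nu=a^0+\varepsilon\lambda^\nu$ and $c^\nu=c^0+\varepsilon\mathbf 1_\nu$. Then

$$[a^\nu,\tau,c^\nu]\in\partial h(\bar p)\qquad\forall\nu\in0:m-r, \tag{10}$$

with the same middle block $\tau$ for all $\nu$. Take an integer $R\ge\|\bar\zeta\|$ and define, for $u\in E_d$,

$$h_\nu(s,u)=\min_{t\in E_d}\Big\{\min_{\|\zeta\|\le R}\big[h(s,t,\zeta)-(c^\nu,\zeta)\big]+\tfrac12\|u-t\|^2\Big\}.$$

The inner minimum is convex and Lipschitz in $[s,t]$, and $h_\nu$ is its Moreau envelope in $t$. Hence $h_\nu$ is Lipschitz. Its gradient in $u$ exists, is $1$-Lipschitz in $u$, and equals $u-t^*$, where $t^*$ is the minimizer [19].

Put $\bar u=\bar t+\tau$. By (10) and the convexity of the squared norm,

$$h(\bar s,t,\zeta)-(c^\nu,\zeta)\ge h(\bar p)-(c^\nu,\bar\zeta)+(\tau,t-\bar t),$$

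$$\tfrac12\|\bar u-t\|^2\ge\tfrac12\|\tau\|^2-(\tau,t-\bar t).$$

Adding these inequalities shows that, for every $\nu$, the minimum defining $h_\nu(\bar s,\bar u)$ is attained at $[\bar t,\bar\zeta]$. Thus

$$h_\nu(\bar s,\bar u)=h(\bar p)-(c^\nu,\bar\zeta)+\tfrac12\|\tau\|^2,\qquad\nabla_uh_\nu(\bar s,\bar u)=\tau.$$

The map $\psi$ with components $(h_0-h_\nu)/\varepsilon$, $\nu\in1:m-r$, therefore satisfies

$$\bar g=[\bar s,\psi(\bar s,\bar u)],\qquad\psi_u(\bar s,\bar u)=0.$$

This map depends only on $c^0$, $\varepsilon$, $R$ and the choice of coordinates, so only countably many such maps occur. If $d\ge1$, Lemma 4 completes the proof, since $r+d/2=(j+r)/2$. If $d=0$, the variables $t,u$ are absent and $\bar g$ lies on the graph of $\psi$. Q.E.D.

## 3. AN IMPLICIT FUNCTION THEOREM

We now return to $f$. As in [1], we require that for some $\delta>0$

$$e_\alpha(q):=\frac1\alpha f(x_0+\alpha g,\,y_0+\alpha q)-F(g,q)\xrightarrow[\alpha\to+0]{}0\quad\text{uniformly on }S_\delta(q_0). \tag{11}$$

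This holds automatically if $f$ is Lipschitz near $z_0$.

**Theorem 1.** *Let $f_1,\dots,f_n$ be continuous near $z_0\in E_m\times E_{n+l}$ and quasidifferentiable at $z_0$, with $f(z_0)=0$.*

*(a) The cone $\mathcal E$, which depends only on $F$, satisfies (3). In particular, it is countably $\mathcal H^{m-1}$-rectifiable if $l=0$, and has Lebesgue measure zero if $l\le2$.*

*(b) Let $[g,q_0]$ be a regular root satisfying (11). If $g\notin\mathcal E$, or if (N) holds at this root, then there is a directional implicit function (1).*

**Proof.** (a) Every regular root has $j\le m+l$. Under (R1) this is because $K$ lies in the kernel of a matrix of rank $n$, and under (R2) it is part of Lemma 3. By Lemmas 2 and 3, an unstable regular root has $r\le m-1$.

Those with $r=m-1$ project into countably many Lipschitz hypersurfaces. This follows from Lemma 2 under (R1), from Lemma 3 under (R2) with $j=m$, and from Lemma 5 under (R2) with $j=m-1$.

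If $r\le m-2$, then $(j+r)/2\le m-1+l/2$. By Lemma 5 these roots project into an $\mathcal H^{m-1+l/2}$-null set. (When $j=r$, the graphs in that lemma have dimension at most $m-2$.)

(b) The root is stable, by the definition of $\mathcal E$ or by Lemma 2(a). For small $\alpha$ the map $e_\alpha$ is continuous on $S_\delta(q_0)$. By (11) there are numbers $\alpha_k$, strictly decreasing to $0$, such that $F(g,q)+e_\alpha(q)=0$ is solvable in $S_{\delta/k}(q_0)$ whenever $0<\alpha\le\alpha_k$. For $\alpha\in(\alpha_{k+1},\alpha_k]$ choose such a solution $q(\alpha)$. Then $y(0)=y_0$, $y(\alpha)=y_0+\alpha q(\alpha)$ satisfies (1). Q.E.D.

Case (N) contains Theorem 1 of [1], with the continuity of $f$ that its fixed point argument uses. For $g\notin\mathcal E$, the solution $q_0$ of (2) may be degenerate and need not be isolated.

**Corollary.** *Suppose in addition that $l\le2$, that $f$ is Lipschitz near $z_0$, and that all roots with $g\ne0$ are regular. Then for almost every $g$ the derivatives of the directional implicit functions are exactly the solutions $q$ of (2).*

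Indeed, Theorem 1 gives one inclusion. The other follows on dividing the equation in (1) by $\alpha$ and letting $\alpha\to+0$.

**Remark 1.** Regularity cannot simply be omitted. For $f=x^2+y^2$ and $z_0=0$, every $[g,q]$ is a root, but (1) is impossible for $g\ne0$.

**Remark 2.** Every root $p$ lies in $K(p)$, since $(v+w,p)=F_i(p)=0$ for $v\in\underline R_i(p)$, $w\in\overline R_i(p)$. Hence $r\ge1$ when $g\ne0$. If $m=2$, the proof therefore places $\mathcal E$ in countably many Lipschitz curves. Having $\sigma$-finite length, $\mathcal E$ then contains at most countably many rays, whatever the value of $l$.

## 4. AN INVERSE FUNCTION THEOREM

Let $m=n$ and consider the system

$$x+\phi(y)=0,\qquad x\in E_n,\quad y\in E_{n+l},$$

with a solution $[x_0,y_0]$. If $\Phi$ is the directional derivative of $\phi$ at $y_0$, then $F(g,q)=g+\Phi(q)$. Every matrix in $JF$ contains an identity block, so every root satisfies (R1). Theorem 1 and the argument for its corollary give the following result.

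**Theorem 2.** *Let $\phi$ be continuous near $y_0$, with components quasidifferentiable at $y_0$, and let $\phi(y_0+q)=\phi(y_0)+\Phi(q)+o(\|q\|)$. There is a cone $\mathcal E\subset E_n$, depending only on $\Phi$ and satisfying (3), with the following property. For $g\notin\mathcal E$, a function $y(\alpha)$ with*

$$x_0+\alpha g+\phi(y(\alpha))=0,\qquad y(0)=y_0,\qquad y'_+(0)=q_0$$

*exists for small $\alpha\ge0$ if and only if $\Phi(q_0)=-g$.*

**Remark 3.** We do not assert that $y(\alpha)$ is continuous for $\alpha>0$. Theorem 2 of [1] does assert this, but it can fail under the hypotheses given there. Take $\phi(y)=y+2y^2\sin(1/y)$, $\phi(0)=0$, $x_0=y_0=0$ and $g=-1$. Then $\phi$ is everywhere differentiable and $\phi'(0)=1$. A continuous solution of $\phi(y(\alpha))=\alpha$ with $y(0)=0$ would make $\phi$ monotone on an interval with endpoint $0$. However, $\phi'$ changes sign in every such interval.

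It remains to see how far (3) can be improved. Let $x_0=0$, $y_0=0$. We call a direction $g$ *lost* if $\Phi(q)=-g$ is solvable, while $\alpha g+\phi(y)=0$ has no solution for any $\alpha>0$. Any exceptional set in Theorem 2 must contain the lost directions.

**Example.** Add a quadratic term to the example of [1]:

$$\phi_1(y)=|y^{(1)}|-2|y^{(2)}|,\qquad\phi_2(y)=|y^{(1)}-y^{(2)}|+(y^{(1)})^2+(y^{(2)})^2.$$

The direction $g=(1,0)$ is lost, because $\Phi(1,1)=-g$ while $\phi_2$ vanishes only at $0$. Appending the components $\phi_i=y^{(i)}$, $i\in3:n$, gives a half-hyperplane of lost directions. So the hypersurfaces in (3) are needed, and the dimension $n-1$ is attained for $l=0$.

**Theorem 3.** *Let $n\ge3$ and $\varepsilon>0$. Each of the following holds for some Lipschitz map $\phi:E_{n+l}\to E_n$ with $\phi(0)=0$.*

*(a) The map is quasidifferentiable at $0$. For $l=1,2$ its lost directions have Hausdorff dimension greater than $n-1+l/2-\varepsilon$. For $l\ge3$ almost every direction in a nonempty open cone is lost.*

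*(b) The map is directionally differentiable at $0$. Its lost directions have dimension greater than $n-\varepsilon$ for $l=0$, and positive measure for $l\ge1$.*

*(c) The map is quasidifferentiable at $0$. The directions $g=-\Phi(q)$ for which $\Phi$ is $C^2$ near $q$ and $\operatorname{rank}\Phi'(q)<n$ have dimension greater than $n-\frac12-\varepsilon$ for $l=0$. For $l=2$ they contain a nonempty open cone.*

**Proof.** We use nested bump functions, in the manner of Kaufman [20] and [10, 3.4.4]. Fix $k,\kappa\in\{1,2\}$, put $d=k+l$, and take $\sigma$ with

$$0<\sigma\le k,\qquad\sigma<d/\kappa. \tag{12}$$

For a large integer $M$, let $c_1,\dots,c_N$, $N=M^k$, be the points of $\{0,\frac1M,\dots,\frac{M-1}M\}^k$. Put $\mu=N^{-1/\sigma}\le1/M$ and

$$\mathcal C=\Big\{\sum_{i\ge1}\mu^{i-1}c_{\omega_i}\ \Big|\ \omega_i\in1:N\Big\}.$$

This self-similar set satisfies the open set condition, so its dimension is $\sigma$ [21, Ch. 9]. If $\sigma=k$, it equals $[0,1]^k$.

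Inside the open unit ball of $E_d$ place $N$ disjoint balls $S_{2a}(u_\nu)$, where $a=a_0N^{-1/d}$ and $a_0$ depends only on $d$. Let $T_\nu u=u_\nu+au$. For a word $\omega=\omega_1\dots\omega_i$ put $T_\omega=T_{\omega_1}\circ\dots\circ T_{\omega_i}$. Take a smooth $\chi:E_1\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and define

$$\Psi_i(u)=\mu^{i-1}\sum_{|\omega|=i}c_{\omega_i}\,\chi(\|T_\omega^{-1}u\|),\qquad\Psi=\sum_{i\ge1}\Psi_i.$$

The bumps of one level have disjoint supports. Near the support of each bump, the bumps of all its proper prefixes equal $1$. This has three consequences.

1. The $C^\kappa$-norm of $\Psi_i$ is at most $C(\mu/a^\kappa)^i$, with $C$ independent of $i$. By (12), $\mu<a^\kappa$ for large $M$. So $\Psi$ is of class $C^\kappa$, with support in the unit ball.
2. Each $c\in\mathcal C$ equals $\Psi(u)$ for some $u$ with $\Psi'(u)=0$. Namely, $u$ is the common point of the nested supports given by the digits of $c$.
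3. All values of the maps $\Psi_1+\dots+\Psi_{i-1}+\theta\Psi_i$, where $i\ge1$ and $0\le\theta\le1$, lie in a countable union $\mathcal T$ of segments.

Write $y=[u,t,y']\in E_d\times E_1\times E_{n-k-1}$ and set

$$\phi(y)=-\Big[\,t\sum_{i\ge1}\chi(2^it)\Psi_i(u/t),\ t,\ y'\Big],\qquad\Phi(y)=-\big[\,t\Psi(u/t),\ t,\ y'\big],$$

where the first blocks are taken to be zero for $t\le0$. These blocks vanish outside the cone $\|u\|\le t$. The map $\phi$ is continuous and is smooth off $\{u=0,\ t=0\}$. Its derivative is bounded there, because $\sum_i\|\Psi_i\|_{C^1}<\infty$ and $2^it\chi'(2^it)$ is uniformly bounded. Hence $\phi$ is Lipschitz. For $t>0$,

$$\|\phi(y)-\Phi(y)\|\le t\sum_{2^it>1}\|\Psi_i\|_\infty=o(t),$$

so $\Phi$ is the directional derivative of $\phi$ at $0$.

If $\kappa=2$, each component of $t\Psi(u/t)$ is positively homogeneous and is $C^2$ on $E_{d+1}\setminus\{0\}$. Its Hessian on the unit sphere is bounded and annihilates the radial direction. Adding a large multiple of $\|[u,t]\|$ therefore makes it sublinear. So $\phi$ is quasidifferentiable at $0$ in this case.

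Now take $g=[tc,t,g']$ with $t>0$ and $c\in\mathcal C$. With $u$ as in property 2, the vector $q=[tu,t,g']$ satisfies $\Phi(q)=-g$ and $\operatorname{rank}\Phi'(q)=n-k$. On the other hand, for each positive argument the sum defining $\phi$ has the form in property 3. So a solution of $\alpha g+\phi(y)=0$ with $\alpha>0$ forces $c\in\mathcal T$.

Let $k=2$ and $\sigma>1$. Then $\mathcal C\setminus\mathcal T$ has dimension $\sigma$, and the lost directions have dimension at least $n-2+\sigma$ [21, Ch. 7]. If $\sigma=2$, they include almost all of the open cone given by $t>0$, $c\in(0,1)^2$.

For (a), take $\kappa=2$. Then (12) allows $\sigma$ arbitrarily near $1+l/2$ when $l=1,2$, and allows $\sigma=2$ when $l\ge3$.

For (b), take $\kappa=1$. Then (12) allows $\sigma$ arbitrarily near $2$ when $l=0$, and allows $\sigma=2$ when $l\ge1$.

For (c), take $k=1$ and $\kappa=2$. The directions $[tc,t,g']$ now form a set of dimension at least $n-1+\sigma$. Here (12) allows $\sigma$ arbitrarily near $\frac12$ when $l=0$. When $l=2$ it allows $\sigma=1$, so that $\mathcal C=[0,1]$. Q.E.D.

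Part (a) and the example show that the exponent in (3) and the restriction $l\le2$ in the corollary are sharp. Part (b) shows that quasidifferentiability cannot be weakened to directional differentiability. By part (c), the set of directions in which the determinant condition of [1] fails at some root can have strictly larger dimension than $\mathcal E$.

## REFERENCES

1. V.A. Demidova and V.F. Demyanov. A directional implicit function theorem for quasidifferentiable functions. IIASA Working Paper WP-83-125, 1983. Also in: Quasidifferential Calculus (V.F. Demyanov and L.C.W. Dixon, Eds.), 1986, pp. 95–107. Our references are to the working paper.
2. V.F. Demyanov and A.M. Rubinov. On quasidifferentiable functionals. Soviet Math. Dokl., Vol. 21, 1980, pp. 14–17.
3. V.F. Demyanov and G.E. Murzabekova. Convexifiers and implicit functions in nonsmooth system. Comput. Math. Math. Phys., Vol. 39, 1999, pp. 212–223.
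4. F.H. Clarke. Optimization and Nonsmooth Analysis. Wiley, New York, 1983.
5. A.V. Arutyunov, A.F. Izmailov and S.E. Zhukovskiy. Continuous selections of solutions for locally Lipschitzian equations. J. Optim. Theory Appl., Vol. 185, 2020, pp. 679–699.
6. A.V. Arutyunov and S.E. Zhukovskiy. On implicit function theorem for locally Lipschitz equations. Math. Program., Vol. 198, 2023, pp. 1107–1120.
7. M.V. Dolgopolik. Metric regularity of quasidifferentiable mappings and optimality conditions for nonsmooth mathematical programming problems. arXiv:1812.11567.
8. M.V. Dolgopolik. A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming problems in terms of quasidifferentials. arXiv:1910.06050.
9. F. Facchinei and J.-S. Pang. Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York, 2003.
10. H. Federer. Geometric Measure Theory. Springer, New York, 1969.
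11. S.M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. Proc. Amer. Math. Soc., Vol. 117, 1993, pp. 279–283.
12. D. Pavlica and L. Zajíček. Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. Indiana Univ. Math. J., Vol. 55, 2006, pp. 1195–1207.
13. B. Zhang. On manifolds with delta-convex regularity. arXiv:2612.41362.
14. W. Hurewicz and H. Wallman. Dimension Theory. Princeton Univ. Press, 1941.
15. P. Fusek. Isolated zeros of Lipschitzian metrically regular $\mathbb R^n$-functions. Optimization, Vol. 49, 2001, pp. 425–446.
16. J. Väisälä. Discrete open mappings on manifolds. Ann. Acad. Sci. Fenn. Ser. A I, No. 392, 1966.
17. L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J., Vol. 29, 1979, pp. 340–348.
18. C. Lemaréchal, F. Oustry and C. Sagastizábal. The U-Lagrangian of a convex function. Trans. Amer. Math. Soc., Vol. 352, 2000, pp. 711–729.
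19. J.-J. Moreau. Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France, Vol. 93, 1965, pp. 273–299.
20. R. Kaufman. A singular map of a cube onto a square. J. Differential Geom., Vol. 14, 1979, pp. 593–594.
21. K. Falconer. Fractal Geometry: Mathematical Foundations and Applications. Wiley, Chichester, 1990.
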